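\documentclass[10pt,conference]{IEEEtran}

\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\tr}{\mathsf{tr}}
\newcommand{\id}{\mathbf{1}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\Cs}{C_{\mathrm{s}}}
\newcommand{\dd}{\,\mathrm{d}}

\title{Secret and Covert Communication Over a Classical-Quantum Channel: An Exact Criterion for Complete Eavesdroppers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
This paper asks when a finite-dimensional memoryless classical-quantum wiretap channel can carry a secret message, openly or covertly. The receiver is arbitrary. The eavesdropper is assumed to be \emph{complete}, meaning that the linear span of its output states is an algebra, as happens when these states span all operators. We attach to the channel a subinterval of $[0,1]$, computed from a single use, and prove that the secrecy capacity is zero if and only if this interval is nonempty. In the square-root regime, the same test decides whether the amount of information that can be sent covertly, and that stays secret when the key is disclosed, is bounded or grows like $\sqrt n$. No fixed blocklength in the usual capacity formula can replace the test. The intervals also classify superactivation among channels with complete eavesdroppers: two channels of zero capacity activate each other exactly when their intervals are disjoint, and a larger collection activates only if some pair does. For secret and covert codes without a key, we show superactivation at order $\sqrt n$, and we find the threshold for weak signals when the ``off'' symbol is a mixture of all the symbols.
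\end{abstract}

\section{Introduction}\label{sec:intro}

A transmission is secret if an eavesdropper learns almost nothing about the message, and covert if the eavesdropper can hardly tell that anything was sent. Over most classical channels, $n$ uses carry on the order of $\sqrt n$ covert nats \cite{bash13,wwz16,bloch16}. The two requirements were studied jointly by Hou and Kramer \cite{houkramer14}.

For classical-quantum channels the square-root law was established by Sheikholeslami et al.\ \cite{bullock} and by Wang \cite{wang16}, who expressed its constant through the Bogoliubov--Kubo--Mori (BKM) metric. Wang's codes use an unlimited key, and they give no guarantee for the message should that key become known. Kimelfeld et al.\ \cite{kimelfeld25} added a secrecy requirement for binary inputs.

This leads to a more basic question: which channels allow secrecy at all? Classically, the secrecy capacity is zero exactly when the eavesdropper is less noisy than the receiver on one use \cite{ck78}, and this can be tested with $\chi^2$-divergences \cite{makur18}. With quantum outputs the capacity is \cite{devetak05,cwy04}
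\begin{equation}\label{eq:multi}
\Cs=\sup_n \frac1n \sup_{U,X^n}\bigl[I(U;Y^n)-I(U;Z^n)\bigr],
\end{equation}
so the comparison has to be made at every blocklength \cite{watanabe12,hrs22}. One use is not enough, even when the inputs are classical \cite{srs08,tbr20,hayashisalek26}. For quantum inputs, no fixed blocklength gives the value of the capacity \cite{elkouss15,lownoise26}.

Recent work treats quantum channels whose eavesdropper holds the environment. Zhu and Wang \cite{zw26a} and Hirche \cite{hirche26} found new sufficient conditions for zero capacity; the exact condition in \cite{hirche26} still involves all blocklengths. It was also shown that two channels of zero capacity can have positive capacity together \cite{zw26b,ghe26}. The question of which channels can be activated was raised in \cite{smithsmolin09}.

The current paper settles both the question of zero capacity and the question of activation for classical-quantum channels with complete eavesdroppers. Theorem~\ref{thm:main} gives a single-letter condition that is necessary and sufficient for $\Cs=0$, and shows that it also decides whether the square-root law survives the secrecy requirement. The condition has a parameter $s\in[0,1]$. Simulation of the receiver by the eavesdropper implies it at $s=0$, and simulation up to a transposition implies it at $s=1$. Theorem~\ref{thm:parallel} shows that every intermediate $s$ is a separate obstruction to secrecy, and classifies superactivation. Theorem~\ref{thm:keyless} gives the consequences for keyless covert codes.

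There are two new ingredients. For achievability, we determine how the BKM metric grows on tensor powers of a \emph{non-Hermitian} perturbation. For the converse, we use Lieb's concavity theorem to carry the matching inequality from single codewords to all input distributions.

Several ideas are borrowed. Mapping the receiver's observables to the eavesdropper's, and passing from a second-moment inequality to the BKM metric, is the method of \cite{zw26a}, which corresponds to $s=0$. The transposition argument appears in \cite{zw26b}. Our product perturbations generalize the parity preprocessing of \cite{tbr20}. Multiplicativity of the $s=1/2$ divergence was used for contraction coefficients in \cite{caolu19}. One of our examples rests on the antiparallel spins of \cite{gisinpopescu99}.

Section~\ref{sec:results} states the model and the results. Section~\ref{sec:proof} proves the main theorem, Section~\ref{sec:other} proves the other results, and Section~\ref{sec:conclusion} discusses their limits. Two lemmas are placed in the Appendix.

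\section{Channel Model and Results}\label{sec:results}

We use the channel of \cite{wang16}. A channel $W$ has input alphabet $\cX=\{0,\ldots,k-1\}$, in which $0$ is the off symbol. Input $x$ gives the receiver a state $\sigma(x)$ on $\mathbb{Y}$ and the eavesdropper a state $\rho(x)$ on $\mathbb{Z}$. Both spaces are finite-dimensional, and we shrink them so that $\sum_x\sigma(x)$ and $\sum_x\rho(x)$ are invertible. For $f\colon\cX^n\to\mathbb{C}$ write
\begin{equation}
\sigma_f\triangleq\sum_{x^n}f(x^n)\,\sigma(x_1)\otimes\cdots\otimes\sigma(x_n),
\end{equation}
and define $\rho_f$ likewise. A distribution $P$ is \emph{positive} if it has full support, in which case $\sigma_P$ and $\rho_P$ are invertible. We write $W\otimes W'$ for two channels used in parallel. Logarithms are natural.

A code has a message $M$, uniform on a set $\mathcal{M}$, and a finite-valued key $C$ that is independent of $M$. The encoder draws $X^n$ from a distribution that depends on $(M,C)$. The decoder applies a measurement that depends on $C$. The code is \emph{keyless} if $C$ is constant. Secrecy and covertness mean, respectively,
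\begin{align}
I(M;Z^n|C)&\le\delta,\label{eq:secret}\\
D\bigl(\rho^n\big\|\rho(0)^{\otimes n}\bigr)&\le\delta,\label{eq:covert}
\end{align}
where $\rho^n$ is the eavesdropper's state averaged over all randomness. Because \eqref{eq:secret} conditions on $C$, the key may hide the transmission but cannot serve as a one-time pad.

The secrecy capacity $\Cs$ is the supremum of the rates at which the average error probability and $I(M;Z^n|C)$ can both tend to zero. Fix $\delta>0$ and $\epsilon\in(0,1)$. Let $S_n$ be the largest $\log|\mathcal{M}|$ subject to \eqref{eq:secret}, \eqref{eq:covert}, and average error probability at most $\epsilon$. Let $S_n^0$ be the same quantity for keyless codes.

We speak of the \emph{square-root case} if $\sigma(0)$ and $\rho(0)$ are invertible and $\rho(0)$ is not a mixture of $\rho(1),\ldots,\rho(k-1)$.

We call the eavesdropper \emph{complete} if
\begin{equation}
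\cA\triangleq\mathsf{span}_{\mathbb{C}}\{\rho(x)\colon x\in\cX\}
\end{equation}
is closed under multiplication. Here are three situations in which this holds.
\begin{itemize}
\item The $\rho(x)$ are generic and $k\ge(\dim\mathbb{Z})^2$.
\item The $\rho(x)$ are the images of a spanning set of signal states under a quantum channel that is invertible as a linear map.
\item The eavesdropper is classical, and the rank of its transition matrix equals its number of outputs.
\end{itemize}

\subsection{The Criterion}

For any operator $A$, any $B>0$, and $s\in[0,1]$, let
\begin{equation}\label{eq:gamma}
\gamma_s(A;B)\triangleq\tr\bigl[A^\dagger B^{-s}AB^{s-1}\bigr].
\end{equation}
On differences of states these are the $\chi^2$-divergences of \cite{temme10}; we need them for non-Hermitian $A$ as well. Let $\cI(W)$ be the set of $s\in[0,1]$ such that
\begin{equation}\label{eq:crit}
\gamma_s(\sigma_f;\sigma_P)\le\gamma_0(\rho_f;\rho_P)
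\end{equation}
for all positive $P$ on $\cX$ and all $f\colon\cX\to\mathbb{C}$. The left-hand side is continuous and convex in $s$, so $\cI(W)$ is a closed interval, possibly empty.

\begin{theorem}\label{thm:main}
Suppose that the eavesdropper is complete. Then $\Cs=0$ if and only if $\cI(W)\ne\emptyset$. More precisely:
\begin{enumerate}
\item If $\cI(W)\neq\emptyset$, then for every $n$ and all distributions $P,Q$ on $\cX^n$,
\begin{equation}\label{eq:dom}
D(\sigma_P\|\sigma_Q)\le D(\rho_P\|\rho_Q).
\end{equation}
Every code that satisfies \eqref{eq:secret} and has error probability at most $\epsilon$ obeys $\log|\mathcal{M}|\le(\delta+\log2)/(1-\epsilon)$. In particular, $S_n$ is bounded.
\item If $\cI(W)=\emptyset$, then $\Cs>0$, and in the square-root case $S_n=\Theta(\sqrt n)$. This part does not need completeness.
\end{enumerate}
\end{theorem}

For each $s$, the test reduces to $k$ matrix inequalities. We use the convention $B^0=\id$ also for singular $B$.

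\begin{proposition}\label{prp:finite}
Suppose that the eavesdropper is complete. Then $s\in\cI(W)$ if and only if there is a linear map $\Lambda$ from the operators on $\mathbb{Y}$ to $\cA$, with $\Lambda(A^\dagger)=\Lambda(A)^\dagger$, such that for all $x$ and $A$,
\begin{align}
\tr[\Lambda(A)\rho(x)]&=\tr[A\sigma(x)],\label{eq:lift1}\\
\tr[\Lambda(A)^\dagger\Lambda(A)\rho(x)]&\le\tr[A^\dagger\sigma(x)^sA\sigma(x)^{1-s}].\label{eq:lift2}
\end{align}
If all $\sigma(x)$ and $\rho(x)$ are invertible, this is also equivalent to \eqref{eq:crit} at the $k$ point masses $P$.
\end{proposition}

No search over $\Lambda$ is needed, because \eqref{eq:lift1} determines it.

If the $\rho(x)$ commute, replacing $f$ by its complex conjugate shows that $\cI(W)$ is symmetric about $1/2$, so only $s=1/2$ has to be tested. For example, take $k=2$, a binary classical eavesdropper with $\rho(0)\neq\rho(1)$, and invertible states. By Lemma~\ref{lem:metric}(a) it suffices to test $f=(1,-1)$. Hence $\Cs=0$ if and only if
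\begin{equation}
\tilde D_2\bigl(\sigma(1-x)\|\sigma(x)\bigr)\le\tilde D_2\bigl(\rho(1-x)\|\rho(x)\bigr),\quad x=0,1,
\end{equation}
where $\tilde D_2=\log\gamma_{1/2}$ is the sandwiched R\'enyi divergence of order two. Even in this smallest case, no truncation of \eqref{eq:multi} gives the answer.

\begin{proposition}\label{prp:unbounded}
For every $m$ there is a channel with two inputs, a qubit receiver, and a binary symmetric eavesdropper, such that $\Cs>0$ but $I(U;Y^n)\le I(U;Z^n)$ for all $n\le m$ and all $(U,X^n)$.
\end{proposition}

\subsection{Parallel Channels}

\begin{theorem}\label{thm:parallel}
Among channels with complete eavesdroppers, the following hold.
\begin{enumerate}
\item Products have complete eavesdroppers, and
\begin{equation}\label{eq:product}
\cI(W\otimes W')=\cI(W)\cap\cI(W').
\end{equation}
Thus $W\otimes W'$ has positive secrecy capacity exactly when the two intervals are disjoint. A product of more channels has positive secrecy capacity only if the product of some two of them does.
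\item Every closed subinterval of $[0,1]$ equals $\cI(W)$ for some~$W$.
\item The maximal classes of zero-capacity channels that are closed under products are exactly
$$\mathcal{C}_s\triangleq\{W\colon s\in\cI(W)\},\qquad s\in[0,1],$$
and these classes are distinct.
\end{enumerate}
\end{theorem}

As an example, let $v_x$ run through the six vectors $\pm e_1,\pm e_2,\pm e_3$, with $v_0=e_3$, and let $\Sigma=(\Sigma_1,\Sigma_2,\Sigma_3)$ be the Pauli matrices. For $0<|b|\le a<1$ define $W_{a,b}$ by
\begin{equation}\label{eq:six}
\rho(x)=\tfrac12(\id+a\,v_x\cdot\Sigma),\qquad\sigma(x)=\tfrac12(\id+b\,v_x\cdot\Sigma).
\end{equation}
We show in Section~\ref{sec:other} that, for $b>0$,
\begin{equation}\label{eq:sixI}
\begin{aligned}
\cI(W_{a,b})&=\{s\in[0,1]\colon s\le s_{a,b}\},\\
\cI(W_{a,-b})&=\{s\in[0,1]\colon s\ge1-s_{a,b}\},
\end{aligned}
\end{equation}
where
\begin{equation}
s_{a,b}\triangleq\log\frac{a^2(1+b)}{b^2(1+a)}\bigg/\log\frac{1+b}{1-b}.
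\end{equation}
All these channels have zero secrecy capacity. For $b,b'>0$, the pair $W_{a,b}\otimes W_{a',-b'}$ has positive secrecy capacity if and only if $s_{a,b}+s_{a',b'}<1$.

\subsection{Keyless Codes}

Say that the off symbol is a \emph{mixture} if some positive $P_0$ on $\cX$ has $\sigma_{P_0}=\sigma(0)$ and $\rho_{P_0}=\rho(0)$. In that case put
\begin{equation}
\theta\triangleq\inf_{s\in[0,1]}\ \sup_f\ \frac{\gamma_s(\sigma_f;\sigma(0))}{\gamma_0(\rho_f;\rho(0))}.
\end{equation}
The supremum is over $f\colon\cX\to\mathbb{C}$ with $\sum_xf(x)=0$ and $\sigma_f\ne0$. A zero denominator gives $\infty$, and an empty supremum is $0$. For $\tau\in(0,1]$, the weakened channel $W^\tau$ has outputs $(1-\tau)\sigma(0)+\tau\sigma(x)$ and $(1-\tau)\rho(0)+\tau\rho(x)$.

\begin{theorem}\label{thm:keyless}\mbox{}
\begin{enumerate}
\item Suppose that the eavesdropper is complete and the off symbol is a mixture. If $\theta>1$, then $W^\tau$ has $S_n^0=\Theta(n)$ for every $\tau\in(0,1]$. If $\theta<1$, then $W^\tau$ has bounded $S_n^0$ for all sufficiently small $\tau$.
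\item For every $a\in(0,1)$, each of $W_{a,a}$ and $W_{a,-a}$ has bounded $S_n$. Their product, with off symbol $(0,0)$, has $S_n^0=\Theta(\sqrt n)$.
\end{enumerate}
\end{theorem}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

Both parts of the proof go through the BKM metric. Let $\ell(a,b)=(a-b)/(\log a-\log b)$ be the logarithmic mean, with $\ell(a,a)=a$. In an eigenbasis of $B>0$, with eigenvalues $\lambda_i$, put
\begin{equation}\label{eq:g}
g(A;B)\triangleq\sum_{i,j}\frac{|A_{ij}|^2}{\ell(\lambda_i,\lambda_j)}.
\end{equation}
The quantity $\eta(A\|B)$ of \cite{wang16} is $g(A-B;B)$. In the same basis,
\begin{equation}\label{eq:gammasum}
\gamma_s(A;B)=\sum_{i,j}\frac{|A_{ij}|^2}{\lambda_i^s\lambda_j^{1-s}}.
\end{equation}
Each $\gamma_s$ is multiplicative under tensor products, whereas $g$ is not.

\subsection{Converse}

Give operators the inner product $\langle A,A'\rangle=\tr[A^\dagger A']$, and write $\Lambda^*$ for the adjoint of a map $\Lambda$. For $B\ge0$ define the positive semidefinite map
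\begin{equation}
\Omega_s(B)\colon A\mapsto B^sAB^{1-s}.
\end{equation}
Then $\gamma_s(A;B)=\langle A,\Omega_s(B)^{-1}A\rangle$, and \eqref{eq:lift2} reads
\begin{equation}\label{eq:liftop}
\Lambda^*\Omega_0(\rho(x))\Lambda\le\Omega_s(\sigma(x)).
\end{equation}

We record two facts about an adjoint-preserving $\Lambda$ that satisfies \eqref{eq:lift1} and \eqref{eq:lift2}. First, Lieb's theorem \cite{lieb73} states that $B\mapsto\tr[A^\dagger B^sAB^{1-s}]$ is concave on positive semidefinite $B$ for $s\in[0,1]$. Since $\Omega_0(B)$ is linear in $B$, averaging \eqref{eq:liftop} gives
\begin{equation}\label{eq:liftP}
\Lambda^*\Omega_0(\rho_P)\Lambda\le\Omega_s(\sigma_P)\quad\text{for every }P.
\end{equation}
Second, let $\mathsf{E}$ and $\mathsf{F}$ be positive definite maps on the operators on $\mathbb{Z}$ and $\mathbb{Y}$, respectively. Then
\begin{equation}\label{eq:dual}
\Lambda^*\mathsf{E}\Lambda\le\mathsf{F}\ \Longrightarrow\ \langle\sigma_f,\mathsf{F}^{-1}\sigma_f\rangle\le\langle\rho_f,\mathsf{E}^{-1}\rho_f\rangle.
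\end{equation}
Indeed, \eqref{eq:lift1} gives $\langle A,\sigma_f\rangle=\langle\Lambda A,\rho_f\rangle$, so
\begin{align*}
\langle\sigma_f,\mathsf{F}^{-1}\sigma_f\rangle
&=\max_A\bigl\{2\,\mathrm{Re}\langle A,\sigma_f\rangle-\langle A,\mathsf{F}A\rangle\bigr\}\\
&\le\max_G\bigl\{2\,\mathrm{Re}\langle G,\rho_f\rangle-\langle G,\mathsf{E}G\rangle\bigr\}\\
&=\langle\rho_f,\mathsf{E}^{-1}\rho_f\rangle.
\end{align*}

\emph{Step 1: proof of Proposition~\ref{prp:finite}.} If $\Lambda$ exists, then \eqref{eq:liftP} and \eqref{eq:dual} give \eqref{eq:crit}.

Conversely, let $s\in\cI(W)$. By \eqref{eq:crit}, $\rho_f=0$ implies $\sigma_f=0$. So $T\colon\rho_f\mapsto\sigma_f$ is a well-defined linear map on $\cA$. It preserves adjoints, because $\rho_f^\dagger=\rho_{\bar f}$ and $\sigma_f^\dagger=\sigma_{\bar f}$. Hence $\Lambda=T^*$ maps into $\cA$, preserves adjoints, and satisfies \eqref{eq:lift1}.

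Fix $A$ and a positive $P$, and put $G=\Lambda A$. By completeness $G\rho_P\in\cA$, so $G\rho_P=\rho_f$ for some $f$. The number $z=\tr[G^\dagger G\rho_P]$ then satisfies
\begin{equation}
z=\gamma_0(\rho_f;\rho_P)\quad\text{and}\quad z=\langle G,\rho_f\rangle=\langle A,\sigma_f\rangle.
\end{equation}
The Cauchy--Schwarz inequality and \eqref{eq:crit} yield
\begin{equation}
z^2\le\langle A,\Omega_s(\sigma_P)A\rangle\,\gamma_s(\sigma_f;\sigma_P)\le\langle A,\Omega_s(\sigma_P)A\rangle\,z.
\end{equation}
Thus $z\le\langle A,\Omega_s(\sigma_P)A\rangle$. Letting $P$ tend to the point mass at $x$ gives \eqref{eq:lift2}.

If all states are invertible, \eqref{eq:crit} extends to point masses by continuity. In the other direction, the argument just given can be run directly at the point masses. This proves the proposition.

\emph{Step 2: proof of \eqref{eq:product}.} The eavesdropper's states for $W\otimes W'$ span the algebra $\cA\otimes\cA'$, so that eavesdropper is complete. Testing \eqref{eq:crit} on the function $f\otimes P'$ and the distribution $P\otimes P'$, and using $\gamma_s(B;B)=1$ for states $B$, shows that $\cI(W\otimes W')\subseteq\cI(W)$. The same holds for $W'$.

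Now let $s$ lie in both intervals, with maps $\Lambda$ and $\Lambda'$. We have $\Omega_s(B\otimes B')=\Omega_s(B)\otimes\Omega_s(B')$, and inequalities between positive semidefinite maps are preserved by tensor products. So $\Lambda\otimes\Lambda'$ satisfies \eqref{eq:liftop} at every input pair. It also preserves adjoints and satisfies \eqref{eq:lift1}. Hence $s\in\cI(W\otimes W')$.

\emph{Step 3: relative entropy.} Let $s\in\cI(W)$. By Step 2, $s\in\cI(W^{\otimes n})$. Let $\Lambda$ be the map for $W^{\otimes n}$, and let $P$ be positive on $\cX^n$. Evaluating \eqref{eq:liftP} at $A^\dagger$ instead of $A$ gives
\begin{equation}\label{eq:liftadj}
\Lambda^*\Omega_1(\rho_P)\Lambda\le\Omega_{1-s}(\sigma_P).
\end{equation}
For $t>0$, add $t$ times \eqref{eq:liftadj} to \eqref{eq:liftP} and apply \eqref{eq:dual}:
\begin{multline}\label{eq:resolvent}
\bigl\langle\sigma_f,[\Omega_s(\sigma_P)+t\,\Omega_{1-s}(\sigma_P)]^{-1}\sigma_f\bigr\rangle\\
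\le\bigl\langle\rho_f,[\Omega_0(\rho_P)+t\,\Omega_1(\rho_P)]^{-1}\rho_f\bigr\rangle.
\end{multline}
We integrate this against $\mathrm{d}t/(1+t)$, using
\begin{equation}\label{eq:logmean}
\int_0^\infty\frac{\mathrm{d}t}{(1+t)(a+tb)}=\frac1{\ell(a,b)}.
\end{equation}
With $\lambda_i$ the eigenvalues of $\sigma_P$, the result is
\begin{equation}\label{eq:almost}
\sum_{i,j}\frac{|(\sigma_f)_{ij}|^2}{\ell(\lambda_i^s\lambda_j^{1-s},\lambda_i^{1-s}\lambda_j^s)}\le g(\rho_f;\rho_P).
\end{equation}
Now $\ell(a,b)=\sqrt{ab}\,(\sinh u)/u$ with $u=\frac12|\log(a/b)|$, and $(\sinh u)/u$ increases in $u$. Passing from $(a,b)$ to $(a^sb^{1-s},a^{1-s}b^s)$ keeps $\sqrt{ab}$ fixed and multiplies $u$ by $|2s-1|\le1$. Each denominator in \eqref{eq:almost} is therefore at most $\ell(\lambda_i,\lambda_j)$, and
\begin{equation}\label{eq:gdom}
g(\sigma_f;\sigma_P)\le g(\rho_f;\rho_P).
\end{equation}

Lemma~\ref{lem:metric}(b) turns \eqref{eq:gdom} into \eqref{eq:dom} for positive $P$ and $Q$. For general $P$ and $Q$, mix both with the uniform distribution and let its weight tend to zero. Joint convexity bounds the right-hand side of \eqref{eq:dom}, and lower semicontinuity handles the left-hand side.

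Holevo information is the average relative entropy to the mean state. So \eqref{eq:dom}, applied for each value of the key, gives $I(M;Y^n|C)\le I(M;Z^n|C)$. By Fano's inequality and \eqref{eq:secret},
\begin{equation}
(1-\epsilon)\log|\mathcal{M}|-\log2\le\delta.
\end{equation}
This proves the first part of Theorem~\ref{thm:main}.

\subsection{Achievability}\label{sec:ach}

Assume that $\cI(W)=\emptyset$.

\emph{Step 1: a direction that favors the receiver.} We find a length $N$, a positive $Q$ on $\cX^N$, and $F\colon\cX^N\to\mathbb{C}$ such that
\begin{equation}\label{eq:advantage}
g(\sigma_F;\sigma_Q)>g(\rho_F;\rho_Q).
\end{equation}
If some $f$ on $\cX$ has $\rho_f=0\ne\sigma_f$, take $F=f$ and any positive $Q$.

Otherwise, for each positive $P$ and each $f$ with $\sigma_f\neq0$, consider
\begin{equation}
h_{P,f}(s)=\log\gamma_s(\sigma_f;\sigma_P)-\log\gamma_0(\rho_f;\rho_P).
\end{equation}
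By \eqref{eq:gammasum} these functions are continuous and convex. At every $s\in[0,1]$ one of them is positive, because $\cI(W)$ is empty. By compactness there are finitely many pairs $(P_i,f_i)$ with $\min_s\max_ih_{P_i,f_i}(s)>0$.

By the minimax theorem, some convex combination of these finitely many functions is positive on all of $[0,1]$. A small change in the weights preserves this, so we may take them rational. Hence there are integers $n_i\ge0$ with $\sum_in_ih_{P_i,f_i}>0$ on $[0,1]$. Put $P=\bigotimes_iP_i^{\otimes n_i}$ and $f=\bigotimes_if_i^{\otimes n_i}$. Multiplicativity gives
\begin{equation}
\min_s\gamma_s(\sigma_f;\sigma_P)>\gamma_0(\rho_f;\rho_P)\ge\min_s\gamma_s(\rho_f;\rho_P).
\end{equation}
By Lemma~\ref{lem:metric}(c), the two minima are the growth rates of $g$ on tensor powers. So \eqref{eq:advantage} holds for $F=f^{\otimes m}$ and $Q=P^{\otimes m}$ once $m$ is large.

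\emph{Step 2: a binary ensemble.} By Lemma~\ref{lem:metric}(a), each side of \eqref{eq:advantage} is the sum of its values at $\mathrm{Re}\,F$ and $\mathrm{Im}\,F$. We may therefore take $F$ real. Subtracting $cQ$ from $F$, where $c=\sum F(x^N)$, lowers both sides by $c^2$. We may therefore also assume that $F$ sums to zero.

For small $\beta>0$, the functions $Q\pm\beta F$ are distributions. Let a uniform bit $U$ choose between them. By Lemma~\ref{lem:metric}(b),
\begin{multline}
I(U;Y^N)-I(U;Z^N)\\=\frac{\beta^2}2\bigl[g(\sigma_F;\sigma_Q)-g(\rho_F;\rho_Q)\bigr]+o(\beta^2).
\end{multline}
Fix $\beta$ so that this is positive.

\emph{Step 3: secret codes.} Choose rates with
$$I(U;Z^N)<R_1<R_2<I(U;Y^N).$$
Apply Lemma~\ref{lem:coding} to $n$ blocks, with $L=\lceil e^{nR_1}\rceil$ and $J=\lceil e^{n(R_2-R_1)}\rceil$. As $t\downarrow0$, the quantities in that lemma satisfy
\begin{align*}
\log\phi(t)&=-tI(U;Y^N)+o(t),\\
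\log\psi(t)&=tI(U;Z^N)+o(t).
\end{align*}
For a small fixed $t$, both bounds of the lemma decay exponentially in $n$. We obtain keyless codes of positive rate whose error probability vanishes and for which
\begin{equation}\label{eq:resolve}
\frac1J\sum_jD(\omega_j\|\rho_Q^{\otimes n})\to0,
\end{equation}
where $\omega_j$ is the eavesdropper's state given message $j$. If $\bar\omega$ is the average of the $\omega_j$, then for every state $\xi$,
\begin{equation}\label{eq:split}
\frac1J\sum_jD(\omega_j\|\xi)=\frac1J\sum_jD(\omega_j\|\bar\omega)+D(\bar\omega\|\xi).
\end{equation}
The first term on the right is the leakage in \eqref{eq:secret}. It tends to zero by \eqref{eq:resolve}. Padding with off symbols covers all blocklengths, so $\Cs>0$.

\emph{Step 4: the square-root case.} Take a code from Step 3 of length $r=\lfloor c\sqrt n\rfloor$, where $c>0$. Divide the $n$ channel uses into $r$ frames of length $q=\lfloor n/r\rfloor$. The key selects one position in each frame, uniformly and independently. The code is sent in those positions, and $0$ is sent everywhere else. Given the key, the error probability and the leakage are those of the original code, so both vanish.

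Given the transmitted word but not the key, the eavesdropper's state is a product over frames. A frame that carries $x$ is in the state
$$\xi_x=\frac1q\sum_{i=1}^q\rho(0)^{\otimes(i-1)}\otimes\rho(x)\otimes\rho(0)^{\otimes(q-i)}.$$
We use $D(A\|B)\le\log\tr[A^2B^{-1}]$. In the expansion of $\xi_x^2$, every cross term contributes $1/q^2$ to this trace. Hence
\begin{equation}
D\bigl(\xi_x\|\rho(0)^{\otimes q}\bigr)\le\frac{\gamma_0(\rho(x);\rho(0))-1}{q}.
\end{equation}
By additivity and convexity, the left-hand side of \eqref{eq:covert} is at most a constant times $r/q$, and $r/q\to c^2$. For small $c$ the code is covert, so $S_n=\Omega(\sqrt n)$.

For the upper bound, let $\bar P$ be the average input distribution of any code that satisfies \eqref{eq:covert}. The argument of \cite[Sec.~III-A]{wang16} gives
$$(1-\epsilon)\log|\mathcal{M}|-1\le n\chi(\bar P),\qquad D(\rho_{\bar P}\|\rho(0))\le\delta/n,$$
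where $\chi$ is the receiver's Holevo information. The state $\rho(0)$ has positive distance from the convex hull of the other $\rho(x)$, so Pinsker's inequality gives $1-\bar P(0)=O(n^{-1/2})$. Since $\chi(\bar P)\le\sum_x\bar P(x)D(\sigma(x)\|\sigma(0))$, we get $S_n=O(\sqrt n)$. This completes the proof of Theorem~\ref{thm:main}.

\section{Proofs of the Other Results}\label{sec:other}

\subsection{Proof of Theorem~\ref{thm:parallel}}

Equation \eqref{eq:product} was proved in Step 2 of the converse. Finitely many intervals that meet pairwise have a common point. Together with Theorem~\ref{thm:main}, this gives the first part.

We next prove \eqref{eq:sixI}. For the channel \eqref{eq:six}, $\cA$ contains all $2\times2$ matrices, and \eqref{eq:lift1} forces $\Lambda(\id)=\id$ and $\Lambda(\Sigma_i)=(b/a)\Sigma_i$. By rotational symmetry it suffices to check \eqref{eq:lift2} at $x=0$. There both sides split into the contributions of the diagonal of $A$ and of its two off-diagonal entries.

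On the diagonal the means agree, and the condition compares variances: $(b/a)^2(1-a^2)\le1-b^2$. This holds because $|b|\le a$. The off-diagonal entries give
\begin{align}
(b/a)^2(1+a)&\le(1-b)^s(1+b)^{1-s},\label{eq:off1}\\
(b/a)^2(1-a)&\le(1+b)^s(1-b)^{1-s}.\label{eq:off2}
\end{align}
For $b>0$, \eqref{eq:off2} always holds, since its right-hand side is at least $1-b$. Inequality \eqref{eq:off1} says that $s\le s_{a,b}$. Changing the sign of $b$ replaces $s$ by $1-s$. This proves \eqref{eq:sixI}.

The function $b\mapsto s_{a,b}$ is continuous, vanishes at $b=a$, and tends to infinity as $b\downarrow0$. Given $0\le s_1\le s_2\le1$, choose $b$ and $b'$ with $s_{a,b}=s_2$ and $s_{a,b'}=1-s_1$. Then $\cI(W_{a,b}\otimes W_{a,-b'})=[s_1,s_2]$. The empty interval arises from $W_{a,a}\otimes W_{a,-a}$. This gives the second part.

Each $\mathcal{C}_s$ consists of zero-capacity channels and is closed under products. In any class with these two properties, every finite collection of intervals has a common point. By compactness, the class lies in some $\mathcal{C}_s$. Finally, $\mathcal{C}_s$ contains a channel whose interval is $\{s\}$, so it lies in no $\mathcal{C}_{s'}$ with $s'\neq s$. This gives the third part.

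\subsection{Proof of Theorem~\ref{thm:keyless}}

We mark the states of $W^\tau$ with a superscript $\tau$. If $f$ sums to zero, then $\sigma^\tau_f=\tau\sigma_f$ and $\rho^\tau_f=\tau\rho_f$. The distribution $P_0$ still produces $\sigma(0)$ and $\rho(0)$.

If $\theta>1$, then for every $s$ the channel $W^\tau$ violates \eqref{eq:crit} at $P=P_0$. The construction of Section~\ref{sec:ach} can therefore be carried out with $Q=P_0^{\otimes N}$, for which $\rho_Q^\tau=\rho(0)^{\otimes N}$. By \eqref{eq:resolve} and \eqref{eq:split}, the resulting keyless codes of positive rate are both secret and covert.

If $\theta<1$, choose $s$ at which the supremum defining $\theta$ is some $\theta'<1$. Choose $c>0$ with $\rho(x)\le c\rho(0)$ for all $x$. Every $P$ then satisfies $\sigma^\tau_P\ge(1-\tau)\sigma(0)$ and $\rho^\tau_P\le(1+c\tau)\rho(0)$. For $f$ summing to zero, Lemma~\ref{lem:metric}(a) gives
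\begin{equation}\label{eq:weak}
\gamma_s(\sigma_f^\tau;\sigma_P^\tau)\le\theta'\,\frac{1+c\tau}{1-\tau}\,\gamma_0(\rho_f^\tau;\rho_P^\tau).
\end{equation}
For small $\tau$ the factor is below one. Adding a multiple of $P$ to $f$ raises both sides of \eqref{eq:crit} equally, so $s\in\cI(W^\tau)$. The states $\rho^\tau(x)$ still span $\cA$, and Theorem~\ref{thm:main} proves the first part.

For the second part, \eqref{eq:sixI} shows that the two channels have intervals $\{0\}$ and $\{1\}$, so each has bounded $S_n$. From here on the states are those of the product channel. It is in the square-root case, because the off symbol alone maximizes the eavesdropper's mean of $\Sigma_3\otimes\id+\id\otimes\Sigma_3$. Hence $S_n^0=O(\sqrt n)$.

Let $P$ be uniform on the six pairs $(x,x')$ with $v_{x'}=-v_x$. With $u=a^2/3$ and $K=\sum_i\Sigma_i\otimes\Sigma_i$,
$$\sigma_P=\tfrac14(\id+uK),\qquad\rho_P=\tfrac14(\id-uK).$$
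All one-qubit marginals are maximally mixed, so $\tr[\sigma_P\log\sigma(0)]=\tr[\rho_P\log\rho(0)]$. Therefore
\begin{equation}\label{eq:gap}
D(\sigma_P\|\sigma(0))-D(\rho_P\|\rho(0))=H(\rho_P)-H(\sigma_P).
\end{equation}
The eigenvalues of $K$ are $1,1,1,-3$. As a function of $u$, the right-hand side of \eqref{eq:gap} vanishes at $0$ and has derivative $\frac34\log\frac{1-u^2}{1-9u^2}>0$ on $(0,1/3)$. So \eqref{eq:gap} is positive. Choose $R_1<R_2$ strictly between the two relative entropies.

Apply Lemma~\ref{lem:coding} to the two inputs ``off'' and ``draw from $P$'', giving the second one probability $\alpha=c/\sqrt n$. If $B$ is an invertible state and $\tr\Delta=0$, the derivative of $\alpha\mapsto\tr[B^{1-p}(B+\alpha\Delta)^p]$ at zero is $p\,\tr\Delta=0$. Hence, for fixed $t$,
\begin{align*}
\phi(t)&=1-\alpha\bigl(1-\tr[\sigma_P^{1-t}\sigma(0)^t]\bigr)+O(\alpha^2),\\
\psi(t)&=1+\alpha\bigl(\tr[\rho_P^{1+t}\rho(0)^{-t}]-1\bigr)+O(\alpha^2).
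\end{align*}
Divided by $t$, the two bracketed terms tend to $D(\sigma_P\|\sigma(0))$ and $D(\rho_P\|\rho(0))$ as $t\downarrow0$. Take $L=\lceil e^{n\alpha R_1}\rceil$ and $J=\lceil e^{n\alpha(R_2-R_1)}\rceil$. For a small fixed $t$, both bounds of the lemma tend to zero.

Since $\mathsf{E}\,\omega_j=\bar\rho^{\otimes n}$, Lemma~\ref{lem:metric}(b) gives
\begin{align*}
\mathsf{E}\,D(\omega_j\|\rho(0)^{\otimes n})&=\mathsf{E}\,D(\omega_j\|\bar\rho^{\otimes n})+nD(\bar\rho\|\rho(0))\\
&\to\tfrac12c^2\,g(\rho_P-\rho(0);\rho(0)).
\end{align*}
Choose $c>0$ so that this limit is below $\delta/2$. By Markov's inequality, for large $n$ some codebook has error probability at most $\epsilon$ and $\frac1J\sum_jD(\omega_j\|\rho(0)^{\otimes n})\le\delta$. By \eqref{eq:split} it is secret and covert. Thus $S_n^0=\Omega(\sqrt n)$.

\subsection{Proof of Proposition~\ref{prp:unbounded}}\label{sec:unbounded}

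Let $B=\mathsf{diag}(4/5,1/5)$, $\Delta=\Sigma_1/2$, and $g_j=g(\Delta^{\otimes j};B^{\otimes j})$. We have $\min_s\gamma_s(\Delta;B)=\gamma_{1/2}(\Delta;B)=5/4$. The logarithmic mean of unequal numbers exceeds their geometric mean, and $\Delta^{\otimes j}$ has a nonzero entry joining the eigenvalues $(4/5)^j$ and $(1/5)^j$. So $g_j<(5/4)^j$, and we can choose $w$ with
$$\max_{1\le j\le m}g_j^{1/j}<w^2<5/4.$$
For small $\tau>0$ and $x\in\{0,1\}$ let
\begin{equation}\label{eq:binary}
\sigma(x)=B+(-1)^x\tau\Delta,\quad\rho(x)=\tfrac12\bigl(\id+(-1)^x\tau w\Sigma_3\bigr).
\end{equation}
With $P$ uniform and $f=(1,-1)$, \eqref{eq:crit} fails for every $s$. Hence $\Cs>0$.

Now let $n\le m$, and let $f\colon\cX^n\to\mathbb{R}$ sum to zero. For $\mathcal{S}\subseteq\{1,\ldots,n\}$ put $\hat f(\mathcal{S})=\sum_{x^n}f(x^n)\prod_{i\in\mathcal{S}}(-1)^{x_i}$. Then
$$\sigma_f=\sum_{\mathcal{S}\ne\emptyset}\tau^{|\mathcal{S}|}\hat f(\mathcal{S})\,\Delta^{\otimes\mathcal{S}}\otimes B^{\otimes\mathcal{S}^c}.$$
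Different sets $\mathcal{S}$ occupy different matrix entries. The corresponding terms of $\rho_f$ are orthogonal. Therefore
\begin{align*}
g(\sigma_f;B^{\otimes n})&=\sum_{\mathcal{S}\neq\emptyset}\tau^{2|\mathcal{S}|}\hat f(\mathcal{S})^2g_{|\mathcal{S}|},\\
g\bigl(\rho_f;(\id/2)^{\otimes n}\bigr)&=\sum_{\mathcal{S}\neq\emptyset}\tau^{2|\mathcal{S}|}\hat f(\mathcal{S})^2w^{2|\mathcal{S}|}.
\end{align*}
The first sum is at most $\kappa$ times the second, where $\kappa=\max_{j\le m}g_j/w^{2j}<1$.

For every $P$ on $\cX^n$ we have $\sigma_P\ge(1-2\tau)^nB^{\otimes n}$ and $\rho_P\le(1+2\tau)^n(\id/2)^{\otimes n}$. Take $\tau<1/2$ so small that $\kappa(1+2\tau)^m\le(1-2\tau)^m$. Lemma~\ref{lem:metric}(a) then gives \eqref{eq:gdom} for all such $f$ and all $P$. By Lemma~\ref{lem:metric}(b), $I(U;Y^n)\le I(U;Z^n)$.

\section{Concluding Remarks}\label{sec:conclusion}

The BKM metric, which fixes the covert throughput in \cite{wang16}, is not multiplicative. When the eavesdropper is complete, its growth rate on tensor powers accounts for every way in which long blocks or parallel channels can make secrecy possible.

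Completeness cannot simply be dropped. Exchange the two outputs in \eqref{eq:binary} and take $w^2=5/4$. Then $w^2>g_1$, so one use already gives a positive secrecy rate. Yet $w^2<\gamma_0(\Delta;B)=25/16$, so the estimate used for \eqref{eq:weak} gives $\cI(W)=[0,1]$ for small $\tau$. In particular, our criterion does not cover binary inputs with noncommuting states at the eavesdropper, and it leaves open the threshold question of \cite[Sec.~6]{tbr20}.

We have not determined the value of a positive secrecy capacity or the constant in front of $\sqrt n$. For keyless covert codes our threshold is exact only for weak signals and $\theta\ne1$. Finally, the converse uses the fact that every input is a mixture of product inputs, so channels that accept entangled inputs would need a further idea.

\appendix

\begin{lemma}\label{lem:metric}
Let $B$ and $B'$ be invertible density operators.

(a) Let $\varphi$ be $g$ or any $\gamma_s$. If $\tr A=0$ and $c\in\mathbb{C}$, then $\varphi(A+cB;B)=\varphi(A;B)+|c|^2$. If $B'\ge cB$ with $c>0$, then $\varphi(A;B')\le\varphi(A;B)/c$ for every $A$. For Hermitian $A_1$ and $A_2$,
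$$g(A_1+\mathrm{i}A_2;B)=g(A_1;B)+g(A_2;B).$$

(b) With $\Delta=B'-B$,
\begin{equation}
D(B'\|B)=\int_0^1(1-t)\,g(\Delta;B+t\Delta)\dd t.
\end{equation}

(c) For every operator $A\neq0$,
\begin{equation}
\lim_{m\to\infty}g(A^{\otimes m};B^{\otimes m})^{1/m}=\min_{s\in[0,1]}\gamma_s(A;B).
\end{equation}
\end{lemma}

\begin{IEEEproof}
(a) In both \eqref{eq:g} and \eqref{eq:gammasum}, the diagonal entries have weights $1/\lambda_i$. Expanding $\sum_i|A_{ii}+c\lambda_i|^2/\lambda_i$ gives the first claim.

The map $\Omega_s(B)$ is represented by $B^s\otimes(B^{1-s})^{\mathsf{T}}$. It is homogeneous of degree one in $B$, and it is monotone in $B$ because powers in $[0,1]$ are operator monotone. This gives the second claim for $\gamma_s$. It also gives it for $g$, since by \eqref{eq:logmean}
$$g(A;B)=\int_0^\infty\bigl\langle A,[\Omega_0(B)+t\,\Omega_1(B)]^{-1}A\bigr\rangle\frac{\mathrm{d}t}{1+t}.$$
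The third claim follows by pairing the entries $(i,j)$ and $(j,i)$, which have the same weight in \eqref{eq:g}.

(b) As in \cite[Lemma~1]{wang16}, the function $t\mapsto D(B+t\Delta\|B)$ has first derivative $\tr[\Delta(\log(B+t\Delta)-\log B)]$ and second derivative $g(\Delta;B+t\Delta)$. The function and its first derivative vanish at $0$. Taylor's formula gives the claim.

(c) We reduce to a classical Chernoff bound, in the manner of \cite{ns09}. From $u/(1+u)\le1-e^{-u}\le u$ for $u\ge0$ we get
\begin{equation}\label{eq:lmax}
\frac{\max(a,b)}{1+|\log(a/b)|}\le\ell(a,b)\le\max(a,b).
\end{equation}
On the pairs $(i,j)$ with $A_{ij}\ne0$, define the positive measures $p(i,j)=|A_{ij}|^2/\lambda_i$ and $q(i,j)=|A_{ij}|^2/\lambda_j$. Logarithms of ratios of eigenvalues of $B^{\otimes m}$ are $O(m)$. By \eqref{eq:lmax}, $g(A^{\otimes m};B^{\otimes m})$ is therefore within a factor $O(m)$ of $\sum\min(p^{\otimes m},q^{\otimes m})$.

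Group the terms of this sum by their type $\nu$. The exponential growth rate of the sum is then
\begin{align*}
&\max_\nu\min_{s\in[0,1]}\Bigl\{H(\nu)+\sum\nu\log(p^sq^{1-s})\Bigr\}\\
&\quad=\min_{s\in[0,1]}\max_\nu\Bigl\{H(\nu)+\sum\nu\log(p^sq^{1-s})\Bigr\}\\
&\quad=\min_{s\in[0,1]}\log\sum p^sq^{1-s}.
\end{align*}
The exchange is valid because the expression is continuous, concave in $\nu$, and affine in $s$. By \eqref{eq:gammasum}, $\sum p^sq^{1-s}=\gamma_s(A;B)$.
\end{IEEEproof}

\begin{lemma}\label{lem:coding}
Let a binary input $u$ with distribution $\pi$ produce states $\tilde\sigma_u$ and $\tilde\rho_u$, whose averages $\bar\sigma$ and $\bar\rho$ are invertible. Let $d$ be the dimension of the eavesdropper's space. For $t\in(0,1/2]$ put
\begin{align*}
\phi(t)&=\sum_u\pi(u)\,\tr[\tilde\sigma_u^{1-t}\bar\sigma^t],\\
\psi(t)&=\sum_u\pi(u)\,\tr[\tilde\rho_u^{1+t}\bar\rho^{-t}].
\end{align*}
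Draw $J$ groups of $L$ words independently from $\pi^{\otimes n}$. Encode message $j$ by a uniformly chosen word of group $j$, and let $\omega_j$ be the eavesdropper's resulting state. Then there are decoders for which, on average over the codebook,
\begin{align}
\mathsf{E}\,[\text{error probability}]&\le4(JL)^t\phi(t)^n,\label{eq:packing}\\
\mathsf{E}\,D(\omega_j\|\bar\rho^{\otimes n})&\le\frac{(n+1)^d}{tL^t}\,\psi(t)^n.\label{eq:covering}
\end{align}
\end{lemma}

\begin{IEEEproof}
Inequality \eqref{eq:packing} is the random coding bound of \cite{hayashi07}, applied to all $JL$ words. For \eqref{eq:covering} we follow the pinching method of \cite{hayashi15}.

Let $B=\bar\rho^{\otimes n}$, which has $v\le(n+1)^d$ distinct eigenvalues. Let $A$ be the eavesdropper's state for the first word of group $j$. Let $\hat A$ be its pinching with respect to $B$, so that $A\le v\hat A$ and $\hat A$ commutes with $B$. By symmetry among the words, and by operator concavity and monotonicity of the logarithm,
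\begin{align*}
\mathsf{E}\,D(\omega_j\|B)&\le\mathsf{E}\,\tr\bigl[A\bigl(\log(A/L+B)-\log B\bigr)\bigr]\\
&\le\mathsf{E}\,\tr\bigl[\hat A\log(\id+v\hat AB^{-1}/L)\bigr]\\
&\le\frac{v^t}{tL^t}\,\mathsf{E}\,\tr[\hat A^{1+t}B^{-t}],
\end{align*}
where the last step uses $\log(1+y)\le y^t/t$. Operator convexity of $y\mapsto y^{1+t}$ gives $\tr[\hat A^{1+t}B^{-t}]\le\tr[A^{1+t}B^{-t}]$, and the mean of the latter is $\psi(t)^n$.
\end{IEEEproof}

\end{document}
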